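# Friend Suggestion in Arbitrary Affiliation Networks without Finding the Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study friend suggestion in networks where each of $n$ users has at most $k$ interests. Edges appear independently, with probabilities that are unknown increasing concave functions of the weighted interests two users share. The communities are otherwise arbitrary in number, size, density and overlap, and need not be identifiable.

We show that, given $k$ and one observed graph, a polynomial-time algorithm estimates the edge probabilities with expected relative $\ell_1$ error $O(\varepsilon)$ once the average degree is of order $k^2\log^3 n/\varepsilon^6$. Its suggestions therefore lose at most an $O(\varepsilon)$ fraction of the total edge mass against an oracle that knows the model. For estimators that are low-degree polynomials, the factor $k^2$ is necessary. A second algorithm, built on sampled multi-hop ego-nets, attains the same accuracy in time $mn^\delta$ on graphs with $m$ edges, for any $\delta>0$, provided the average degree is at least $(k\log n/\varepsilon)^{O(1/\delta)}$.

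## 1. INTRODUCTION

Communities in social networks overlap too much to be separated globally, yet each user belongs to only a few. Epasto et al. [8] turned this observation into a friend suggestion system. It clusters every ego-net and scores two users by the number of ego-net clusters they share. To explain its success they analyzed a model in which users choose $k$ interests at random, and users with a common interest become friends with probability $p$. They pointed out that this model is unrealistic, since all degrees and all community sizes are nearly equal.

This leaves a basic question. Is having few interests per user, by itself, enough for accurate friend suggestion? One cannot in general answer by recovering the communities. In the model above, a single community $A\cup B\cup C$ generates the same random graph as the three communities $A\cup B$, $B\cup C$ and $A\cup C$.

Our first contribution is a positive answer (Theorem 1). We allow arbitrary memberships, weights spread over any number of scales, and a different unknown response function for each user. The class contains the affiliation graph model [24] and BigCLAM [25] with at most $k$ memberships per user. We estimate all edge probabilities to small total error from about $k^2\log^3 n$ edges per user. The total number of communities plays no role. A set of celebrities or spammers may have arbitrary edge probabilities, at a cost proportional to their expected number of edges.

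Our second contribution is scalability (Theorem 2). Let $d$ be the expected number of edges per user and $\Lambda=k\ln n/\varepsilon$. If $d$ exceeds a fixed power of $\Lambda$ and every user follows the model, a data structure representing the estimate can be built in time $m\cdot n^{O(\log\Lambda/\log d)}$. This is $m^{1+o(1)}$ when $d=\Lambda^{\omega(1)}$. Ego-nets are central here, but they only need to cover the communities, and we never cluster them.

Finally, we apply the results to friend suggestion. For the model of [8] with arbitrary interests and known $p$, degree $O(k^2)$ gives any fixed precision and recall below one. We also show that the exponent of $k$ in Theorem 1 is optimal among low-degree polynomial estimators.

The main idea is the following. The matrix of edge probabilities can have full rank, but each question "is this probability above $\theta$?" is answered by an inner product of short vectors. We make forecasts whose errors are nearly uncorrelated with all such inner products, and show that these forecasts must be accurate.

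Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present the two algorithms. Section 6 treats friend suggestion and the lower bound, and Section 7 concludes.

## 2. RELATED WORKS

Existing analyses of ego-net clustering [8, 9] assume random memberships, as does recent work on random intersection graphs [13]. Sarkar et al. [20] justify local link prediction scores in a geometric model.

Arora et al. [3] and Balcan et al. [5] allow worst-case overlaps. They recover the communities, which is a stronger output than ours, and [3] also tolerates adversarial ambient edges. In exchange they need separation assumptions. The main results of [3] concern dense communities, and the algorithm for unequal sizes is quasi-polynomial.

Results on overlapping and mixed-membership block models [1, 2, 16] either fix the total number of communities or need a degree that grows with it. Closest to our guarantee, Jain and Orlitsky [17] estimate any rank-$r$ probability matrix in relative $\ell_1$ error from $\tilde O(r/\varepsilon^2)$ observations per row. This is uninformative for ranks of order $n$, which occur here. Completion under an unknown link [11] assumes low rank before the link is applied. We know of no earlier polynomial-time guarantee at polylogarithmic degree for the class studied here.

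We borrow several techniques. Predicting matrices that factor through short vectors, including the dyadic factorization of triangular matrices, comes from Hazan et al. [15]. Christiano [6] used the log-determinant to remove a logarithm from such bounds, and Guédon and Vershynin [14] used the same kind of factorization in sparse block models. Sketched matrix exponentials come from Arora and Kale [4].

Choosing a forecast as a root is the idea of defensive forecasting [18, 23]; see [10, 19] for recent forms and [7] for an application to link prediction. Globus-Harris et al. [12] showed that multicalibration implies accuracy under a weak learning condition. What we add is a condition of this kind for all affiliation networks, an analysis whose error scales with the number of edges instead of the number of pairs, and the ego-net cover that makes it fast.

## 3. PRELIMINARIES

Let $V$ be a set of $n$ users. A *pair* is $(u,v)$ with $u\ne v$. For undirected graphs $P$ below is symmetric and each unordered pair is counted once. The edge indicators $G(u,v)$ are independent with means $P(u,v)$. Put $m=\sum P(u,v)$ and $d=m/n$. The error of an estimate $Q$ is
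$$\mathrm{err}(Q)=\sum|P(u,v)-Q(u,v)|.$$
Running times count arithmetic operations on reals.

**Definition 1 (Affiliation network).** Each user $u$ has a set $I(u)$ of at most $k$ interests. Each interest ranks its members in some order. For $i\in I(u)$, the weight $h_{u,i}(v)\ge0$ is defined on the members $v$ of $i$ and is nondecreasing along the ranking. We call $P$ a *$k$-affiliation network* if
$$P(u,v)=f_u\Big(\sum_{i\in I(u)\cap I(v)}h_{u,i}(v)\Big),\tag{1}$$
where $f_u:[0,\infty)\to[0,1]$ is nondecreasing, $f_u(0)=0$, and $f_u(x)/x$ is nonincreasing on $x>0$. The last condition holds for concave $f_u$. We also allow
$$P(u,v)=\max_{i\in I(u)\cap I(v)}h_{u,i}(v),\tag{2}$$
where an empty maximum is zero. The network is *flat* if every $h_{u,i}$ is constant.

Our algorithms know the bound $k$, but not the interests, rankings, weights or functions $f_u$. Some examples are:

- The model of [8] has $h=1$ and $f(x)=p\,\mathbf 1[x>0]$.
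- The model of [24] has $h_{u,i}=-\ln(1-p_i)$ and $f(x)=1-e^{-x}$.
- BigCLAM has the same $f$ and $h_{u,i}(v)=F_{ui}F_{vi}$, so it permits arbitrary degree heterogeneity.

Background noise is one more interest, held by everyone.

Let $\lambda=\lceil\log_2n\rceil+1$. If the network is known to be flat, take $\lambda=1$.

**Fact 1.** *For every $\theta\in(0,1]$ there is a function $Z_\theta\ge0$ on pairs with*
$$Z_\theta\ge1\ \text{ where }P>\theta,\qquad Z_\theta\le P/\theta\ \text{ where }P\le\theta .$$
*Moreover $Z_\theta(u,v)=\langle\phi_\theta(u),\psi_0(v)\rangle$ for vectors of squared norm at most $k\lambda$, and $\psi_0$ does not depend on $\theta$.*

PROOF. We take $Z_\theta(u,v)=\sum_{i\in I(u)\cap I(v)}z_{u,i}(v)$. In case (2), $z_{u,i}=\mathbf 1[h_{u,i}>\theta]$ gives both inequalities.

In case (1), let $y=\sup\{x:f_u(x)\le\theta\}$ and $z_{u,i}=\min(1,h_{u,i}/y)$. We read this as $0$ if $y=\infty$ and as $\mathbf 1[h_{u,i}>0]$ if $y=0$. Let $a$ be the sum in (1). If $P>\theta$, then $a>0$ and $a\ge y$, so $Z_\theta\ge1$. If $P\le\theta$, then $a\le y$, and either $Z_\theta=0$ or $0<a\le y<\infty$. In the latter case $P/a\ge f_u(x)/x>\theta/x$ for all $x>y$. Hence $Z_\theta\le a/y\le P/\theta$.

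For the factorization, pad the ranking of $i$ to a power of two. Represent a member $v$ by the indicator vector of the at most $\lambda$ dyadic intervals containing it. Every suffix of the ranking is a disjoint union of at most $\lambda$ dyadic intervals. So membership of $v$ in the suffix is an inner product with a vector of squared norm at most $\lambda$.

The function $z_{u,i}$ is nondecreasing with values in $[0,1]$. It is therefore a convex combination of suffix indicators and zero, and has such a representation too. In a flat network one coordinate per interest suffices. Concatenate over interests, using zero blocks for the interests a user does not hold. □

## 4. ALGORITHMS

In this section we give a polynomial-time estimator. It visits the pairs in any order and fixes $Q(u,v)$ before reading $G(u,v)$.

### 4.1 Forecasting one pair at a time

Fix $0<\varepsilon\le1/4$ and $0<p_-\le p_+\le1$. The default is $p_-=1/n$ and $p_+=1$. Define *levels*
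$$q_0=0,\qquad q_j=\min\{1,(1+\varepsilon^2)^{j-1}p_-/2\}\ \ (1\le j<L),\qquad q_L=q_{L+1}=1,$$
where $L$ is least such that $q_{L-2}\ge p_+$. Thus $L=O(\varepsilon^{-2}\log(2p_+/p_-))$.

Our matrices have one index $(u,j)$ for each user $u$ and $0\le j\le L$, and one further index $v$ for each user. Their order is $N=n(L+2)$. Any quantity indexed by $j$ is extended to $s\in[0,L]$ by linear interpolation.

**The root rule.** Given a pair $(u,v)$ and a symmetric matrix $\Omega$, let $c_j=\Omega_{(u,j),v}$. Choose the smallest $s$ with $c_s=0$. If there is none, choose $s=L$ when $c>0$ everywhere, and $s=0$ when $c<0$ everywhere. Return the forecast $q=q_s$, the interpolated basis vector $x=e_{(u,s)}$, and $y=e_v$.

Note that $x^\top\Omega y=c_s$. This can be positive only if $q=1$, and negative only if $q=0$.

> **Algorithm 1** Estimating the edge probabilities
>
> Set $\kappa=k\lambda+2$, $\eta=\varepsilon^2/(2\kappa)$ and $M=I$. For each pair $(u,v)$:
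>
> 1. Apply the root rule to $M^{-1}$, obtaining $q,x,y$. Output $Q(u,v)=q$.
> 2. Read $G(u,v)$ and set $g=G(u,v)-q$.
> 3. Set $\zeta=\min\{1,\ \eta|g|\sqrt{(x^\top M^{-1}x)(y^\top M^{-1}y)}\}$.
> 4. Update $M\leftarrow M-\eta g\,(xy^\top+yx^\top)+\eta|g|\zeta\,(xx^\top+yy^\top)$.

Updates have rank at most two, so $M^{-1}$ can be maintained with $O(N^2)$ operations per pair.

A *test* is a family of vectors $\phi(u,j),\psi(v)$ of squared norm at most $\kappa$. Its value at a step is $\tau=\langle\phi(u,s),\psi(v)\rangle$, where $s$ is chosen by the root rule. The next lemma says that the residuals $g$ correlate weakly with every test.

**Lemma 1.** *The matrix $M$ stays positive definite. For every graph and every test,*
$$\sum g\tau\le\kappa N/\eta+2\kappa\eta\sum g^2 .$$

PROOF. Consider one step, with $M\succ0$. Put
$$\gamma=\eta g,\quad\alpha=x^\top M^{-1}x,\quad\beta=y^\top M^{-1}y,\quad c=x^\top M^{-1}y,\quad\rho=|\gamma|\sqrt{\alpha\beta}.$$
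The root rule gives $\gamma c\le0$. Let $M'$ be the updated matrix, and let
$$E=\begin{pmatrix}|\gamma|\zeta&-\gamma\\-\gamma&|\gamma|\zeta\end{pmatrix}\begin{pmatrix}\alpha&c\\c&\beta\end{pmatrix}.$$
The eigenvalues of $M^{-1/2}M'M^{-1/2}$ are ones together with the two eigenvalues of $I+E$. We have
$$\operatorname{tr}E=|\gamma|\zeta(\alpha+\beta)-2\gamma c\ge2\zeta\rho,$$
$$\det E=-\gamma^2(1-\zeta^2)(\alpha\beta-c^2)\ge-(1-\zeta^2)\rho^2 .$$
Since $\zeta=\min(1,\rho)$, it follows that $\det(I+E)\ge1+\zeta^2$. The two eigenvalues are real, with positive sum and positive product. So $M'\succ0$, and
$$\log_2\det M'\ge\log_2\det M+\log_2(1+\zeta^2)\ge\log_2\det M+\zeta^2 .$$

Now let $M$ be the final matrix and $J=N+2\eta\sum|g|\zeta$. Since $x\perp y$ and both have norm at most one, $\operatorname{tr}M\le J$. Hence $\sum\zeta^2\le\log_2\det M\le\operatorname{tr}M\le J$, and
$$J\le N+2\eta^2\sum g^2+\tfrac12\sum\zeta^2\le N+2\eta^2\sum g^2+J/2 .$$
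Thus $J\le2N+4\eta^2\sum g^2$.

Let $\Phi$ be the Gram matrix of the test. Its diagonal entries, as well as each $x^\top\Phi x$, are at most $\kappa$. Therefore
$$0\le\langle M,\Phi\rangle\le\kappa J-2\eta\sum g\tau ,$$
which gives the claim. □

### 4.2 Accuracy

We now exhibit one test that exposes every substantial error. It is used only in the analysis.

We allow an unknown set $X$ of *exceptional* users. This means that (1) or (2) is required only for pairs with both ends outside $X$. Let $m_X$ be the expected number of edges with an end in $X$. Define
$$\tau_j(u,v)=\begin{cases}Z_{q_{j+1}}(u,v)-1+\varepsilon&u,v\notin X,\\-\varepsilon&\text{otherwise.}\end{cases}\tag{3}$$
This is a test. Indeed, with $\chi_u=\mathbf 1[u\notin X]$, take
$$\phi(u,j)=\big(\chi_u\phi_{q_{j+1}}(u),\ \chi_u(2\varepsilon-1),\ -\varepsilon\big),\qquad\psi(v)=\big(\chi_v\psi_0(v),\ \chi_v,\ 1\big).$$

**Lemma 2.** *Let $u,v\notin X$ and $P=P(u,v)\le p_+$. For every $s\in[0,L]$, the values $q=q_s$ and $\tau=\tau_s(u,v)$ satisfy*
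$$(P-q)\tau\ge\varepsilon|P-q|-8\varepsilon^2P-P\,\mathbf 1[P<p_-].$$

PROOF. Let $s\in[j,j+1]$. The test interpolates between the thresholds $q_{j+1}$ and $q_{j+2}$, and both are at least $q$.

Suppose $P\le q$. We may assume $q>0$. By Fact 1,
$$\tau\le\varepsilon-(q-P)/q.\tag{4}$$
If $q-P\ge2\varepsilon q$, then $\tau\le-\varepsilon$ and we are done. Otherwise $q<2P$ and $q-P\le4\varepsilon P$, so
$$(P-q)\tau\ge-\varepsilon(q-P)\ge\varepsilon(q-P)-8\varepsilon^2P .$$

If $P>q_{j+2}$, Fact 1 gives $\tau\ge\varepsilon$, which suffices.

Finally suppose $q<P\le q_{j+2}$. Since $\tau\ge\varepsilon-1$, the left side is at least $\varepsilon(P-q)-(P-q)$. From $q_j<P\le p_+$ we get $j<L-2$. If $j\ge1$, then $P\le(1+\varepsilon^2)^2q$, so $P-q\le2\varepsilon^2P$. If $j=0$, then $P-q\le P\le q_2<p_-$. □

**Theorem 1.** *Let $P$ be a $k$-affiliation network outside an arbitrary exceptional set $X$, and let $0<\varepsilon\le1/4$.*

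*(a) With the default levels, Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$, and*
$$\mathbb E\,\mathrm{err}(Q)\le12\varepsilon m+3m_X+O\big(nk^2\log^3n/\varepsilon^5\big).$$

*(b) Suppose the network is flat and its nonzero probabilities lie in a known interval $[p_-,p_+]$. Using this interval and $\lambda=1$, the factor $\log^3n$ can be replaced by $\log(2p_+/p_-)$.*

PROOF. At each step $q$ and $\tau$ are determined by pairs already read. Conditionally on those pairs,
$$\mathbb E[g\tau]=(P-q)\tau,\qquad\mathbb E[g^2]\le P+|P-q|.$$
For a pair meeting $X$, we have $(P-q)\tau=\varepsilon(q-P)\ge\varepsilon|P-q|-2\varepsilon P$. For the other pairs use Lemma 2. Its last term sums to at most $n$ in case (a), and vanishes in case (b).

Write $\bar e=\mathbb E\,\mathrm{err}(Q)$. Taking expectations in Lemma 1 gives
$$\varepsilon\bar e-8\varepsilon^2m-2\varepsilon m_X-n\le2\kappa^2N/\varepsilon^2+\varepsilon^2(m+\bar e).$$
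As $\varepsilon\le1/4$, we obtain $\bar e\le12\varepsilon m+3m_X+O(\kappa^2N/\varepsilon^3)$. Substitute $\kappa=O(k\lambda)$ and $N=O(nL)$. □

The proof also works when pairs are chosen adaptively, each at most once, and the process may stop early. The error and $m$ then refer to the chosen pairs. This covers a live system that shows suggestions and observes which are accepted.

## 5. SCALING WITH MULTI-HOP EGO-NETS

Algorithm 1 visits all pairs. We now show that sampled ego-nets locate the pairs that matter, and that a small sample of these pairs is enough for training. In this section "w.h.p." means with probability $1-O(n^{-10})$, and $C$ denotes a sufficiently large constant.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $P$ be a $k$-affiliation network with no exceptional users, let $0<\varepsilon\le1/4$, and put $\Lambda=k\ln n/\varepsilon$. Assume $d\ge\Lambda^{c_0}$, and put $F=n^{c_0\ln\Lambda/\ln d}$.*

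*Given $G,k,\varepsilon$ and $m$, a randomized algorithm builds a data structure defining an estimate $Q$ with $\mathbb E\,\mathrm{err}(Q)=O(\varepsilon m)$. W.h.p. construction takes time $O(mF)$, evaluating $Q(u,v)$ takes time $O(F)$, and listing all pairs with $Q\ge t$ takes time $O(mF/t)$, for any $t\in(0,1]$.*

In particular, $F\le n^\delta$ when $d\ge\Lambda^{c_0/\delta}$, and $F=\Lambda^{O(1)}$ when $d=n^{\Omega(1)}$.

Splitting the users by one bit of their identifiers gives a bipartite instance. Some $O(\log n)$ such instances contain all pairs. We solve each with accuracy $\varepsilon/\ln n$, which changes $\Lambda$ only polynomially, and estimate a pair by the first instance containing it.

So assume that the pairs form $U\times W$, with $U$ and $W$ disjoint and total probability at most $m$. Let $D(z)$ be $d$ plus the expected degree of $z$, so that $\sum_zD(z)\le3m$. We use the default levels. Let $\ell$ be the least odd integer that is at least $12\ln n/\ln d$. Since $d\le n$, we have $\Lambda^{O(\ell)}=n^{O(\ln\Lambda/\ln d)}$.

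### 5.1 Blocks that a random walk does not leave quickly

A *block* is a triple $(A,B,t)$ with $A\subseteq U$ and $B\subseteq W$ nonempty, $t\in[n^{-2},1]$ a power of two, and $P\ge t$ on $A\times B$. It *serves* the pairs of $A\times B$ that have $P\le2kt$. Put $K=Ck^2\kappa\ln^2n/\varepsilon^2=\Lambda^{O(1)}$.

**Lemma 3.** *There is a family of at most $n^2$ blocks such that the unserved pairs have total probability at most $\varepsilon^2m/\kappa$, and every block satisfies*
$$t|B|\ge D(u)/K\ \ (u\in A),\qquad t|A|\ge D(v)/K\ \ (v\in B).\tag{5}$$

PROOF. For a shared interest $i$, let $p_i(u,v)=f_u(h_{u,i}(v))$ in case (1) and $p_i(u,v)=h_{u,i}(v)$ in case (2). Since $f_u(kx)\le kf_u(x)$, we have $P/k\le\max_ip_i\le P$.

Fix $i$ and $t$. For each member $u\in U$, the set $\{v:p_i(u,v)\ge t\}$ is a suffix of the ranking. Split it into at most $\lambda$ dyadic intervals. Each interval gives a block, in which $B$ is the part of the interval in $W$, and $A$ is the set of users whose split uses it.

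Over all $i$ and $t$, each user lies in $O(k\log^2n)$ blocks. Every pair with $P\ge2k/n^2$ is served. The remaining pairs have total probability at most $2k$.

While some user $z$ violates (5) in some block, remove it from that block. Discard blocks with an empty side. One removal loses served pairs of total probability at most $2kD(z)/K$. The total loss is thus $O(k^2m\log^2n/K)$, and the choice of $K$ gives the claim. □

### 5.2 Covering the blocks

Reserve each pair independently with probability $\varepsilon$. Random labels of pairs, here and below, are drawn on first use and then stored. Let $G_0$ consist of the reserved edges. Write $m_0$ for its size and $\deg_0$ for its degrees.

By Chernoff bounds, w.h.p. $m_0\le2\varepsilon m$ and, for all $z$,
$$\deg_0(z)\le2\varepsilon D(z),\qquad\sum_{e\ni z}P(e)\le2\deg_0(z)/\varepsilon+d.\tag{6}$$

> **Algorithm 2** Ego-net cover
>
> Set $\Gamma=\lceil C(4K)^{\ell+1}\ln n\rceil$. Consider all powers of two $a,b\in[1,2n]$ and $t\in[n^{-2},1]$ with $ta\ge1$, $tb\ge1$ and $\varepsilon tab\le8m_0$. For each such triple, repeat $\lceil Cm_0\ln n/(\varepsilon tab)\rceil$ times:
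>
> 1. Choose a uniform edge of $G_0$. Its end in $U$ is the ego.
> 2. From the ego, run $a\Gamma$ random walks of length $\ell+1$ in $G_0$. Let $A'$ be their endpoints with $\deg_0\le2\varepsilon Ktb$.
> 3. From the ego, run $b\Gamma$ random walks of length $\ell$. Let $B'$ be their endpoints with $\deg_0\le2\varepsilon Kta$.
> 4. Output the rectangle $A'\times B'$ with weight $\min(1,4kt)$.

Let $\pi(e)$ be the largest weight of a rectangle containing the pair $e$, or zero if there is none. Call $e$ *covered* if $\pi(e)\ge\min(1,2P(e))$.

**Lemma 4.** *W.h.p. all pairs served by the blocks of Lemma 3 are covered. W.h.p. the running time and the sum of weight times area over all rectangles are at most $m\Lambda^{O(\ell)}$, and each user lies in at most $\Lambda^{O(\ell)}$ rectangles.*

PROOF. Fix a block $(A,B,t)$. Keep each edge $e$ of $G_0$ in $A\times B$ with probability $t/P(e)$. The result is a random bipartite graph $H$ with edge probability $\varepsilon t$. By (5),
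$$\varepsilon t\min(|A|,|B|)\ge\varepsilon d/K\ge d^{3/4}.$$
So w.h.p. all degrees of $H$ are within a factor two of their means.

By the matrix Bernstein inequality [22], w.h.p. the biadjacency matrix of $H$ is within $O(\sqrt{\varepsilon t\max(|A|,|B|)\ln n})$ of its rank-one mean in operator norm. After normalization by the degrees, its second singular value is therefore
$$O\left(\sqrt{\frac{\ln n}{\varepsilon t\min(|A|,|B|)}}\right)\le d^{-1/4}.$$
Consider a walk of length $\ell$ in $H$, started anywhere in $A$. It ends at a given $v\in B$ with probability at least
$$\frac{\deg_H(v)}{|E(H)|}-d^{-\ell/4}\sqrt n\ \ge\ \frac1{4|B|}-n^{-5/2}\ \ge\ \frac1{8|B|}.$$
Likewise, a walk of length $\ell+1$ ends at a given $u\in A$ with probability at least $1/(8|A|)$.

By (5) and (6), $\deg_0\le4K\deg_H$ on $A\cup B$. Hence the same bounds hold for walks in $G_0$, after multiplication by $(4K)^{-\ell-1}$.

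Round $|A|$ and $|B|$ up to powers of two $a$ and $b$. Then $m_0\ge|E(H)|\ge\varepsilon tab/8$, so the algorithm considers $(a,b,t)$. Each ego lies in $A$ with probability at least $\varepsilon tab/(8m_0)$. W.h.p. some ego does, and its walks reach all of $A\cup B$. These users pass the degree filters by (5) and (6). The resulting rectangle contains $A\times B$, and its weight covers every pair that the block serves. A union bound over the blocks proves the first claim.

There are $O(\log^3n)$ triples, each repeated $O(m\ln n/(tab))$ times. One repetition takes $O((a+b)\Gamma\ell)=O(tab\,\Gamma\ell)$ walk steps. Its weight times area is at most $4ktab\,\Gamma^2$. This gives the two totals.

Finally, the ego has the stationary distribution on $U$. So each walk of the appropriate parity ends at $z$ with probability $\deg_0(z)/m_0$. Because of the filters, one repetition includes $z$ with probability at most $2\varepsilon Ktab\,\Gamma/m_0$. The repetitions are independent given $G_0$, and a Chernoff bound proves the last claim. □

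Storing the list of rectangles of each user lets us evaluate $\pi$ in time $\Lambda^{O(\ell)}$.

### 5.3 Training on the cover

Set $Q=0$ on reserved pairs, at an expected cost of at most $\varepsilon m$. Conditionally on everything so far, the other edges are still independent with their original probabilities.

Give each unreserved pair $e$ an independent bit $\xi(e)$ of mean $\pi(e)$. Call $e$ *active* if $G(e)=1$ or $\xi(e)=1$. To generate the bits, sample within each rectangle at a rate equal to its weight, using geometric skips. Keep a sampled pair only if this rectangle is the first to attain $\pi(e)$. W.h.p. this takes time $m\Lambda^{O(\ell)}$.

Let $\mu(z)$ be $2\deg_0(z)/\varepsilon+d$ plus the sum, over rectangles containing $z$, of the weight times the size of the opposite side. By (6), $\mu(z)$ bounds the expected number of active pairs at $z$. For a large constant $c_1\le c_0$, set
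$$T=\Big\lceil\Big(1+\tfrac1m\sum_z\mu(z)\Big)\Lambda^{c_1}\Big\rceil,\qquad w(z)=1+\mu(z)/T .$$
Then $\sum_zw(z)\le2m/\Lambda^{c_1}$, and w.h.p. $T=\Lambda^{O(\ell)}$.

Assign each unreserved pair to one of $T$ rounds, independently and uniformly. Put $\Delta=C\ln n$. W.h.p., in every round, each user $z$ belongs to at most $\Delta w(z)$ active pairs.

> **Algorithm 3** Training
>
> Set $\eta=\varepsilon^2/(\Delta\kappa)$ and $S=0$. In each round:
>
> 1. Let $Y=\exp(S)$. Compute and store short vectors whose Gram matrix $\Omega$ satisfies $|\Omega_{ab}-Y_{ab}|\le\sqrt{Y_{aa}Y_{bb}}/T$ for all indices $a,b$.
> 2. For a pair $e=(u,v)$ of this round, the root rule applied to $\Omega$ defines $q,x,y$. Define $Q(e)=\min(q,\pi(e))$, $\tilde x=x/\sqrt{w(u)}$, $\tilde y=y/\sqrt{w(v)}$, and
> $$g=\begin{cases}G(e)-q\,\xi(e)/\pi(e)&q<\pi(e),\\-\xi(e)(1-G(e))&q\ge\pi(e).\end{cases}$$
> 3. Set $R=\sum g\,(\tilde x\tilde y^\top+\tilde y\tilde x^\top)$, summing over the pairs of this round. Update $S\leftarrow S+\eta R-\eta^2R^2$.

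We have $|g|\le1$, and $g=0$ on inactive pairs, so only active pairs are processed. The values $Q(e)$ are computed on demand from the stored vectors. The root rule again ensures $g\cdot x^\top\Omega y\le0$.

**Lemma 5.** *W.h.p. Algorithm 3 runs in time $mT^{O(1)}$, with vectors of dimension $O(T^2\ln n)$, and every test satisfies*
$$\sum g\tau\le\varepsilon^2\sum g^2+\varepsilon^2m .$$

PROOF. Group the coordinates by user. Applying Cauchy–Schwarz to the at most $\Delta w(z)$ terms at each user $z$ gives, in every round,
$$R^2\preceq\Delta\sum g^2(\tilde x\tilde x^\top+\tilde y\tilde y^\top)\preceq\Delta^2I.\tag{7}$$
The same bound holds for the nonnegative matrix $\bar R$ obtained by replacing $g$ with $|g|$. Since $\eta\Delta\le1/2$, we have $\|S\|\le T$ throughout.

For Step 1, truncate the series of $\exp(S/2)$ at degree $O(T)$. The Gram matrix of its columns is then within $e^{-2T}$ of $Y$ in each entry, while $Y_{aa}\ge e^{-T}$. Project these columns by a fresh Gaussian matrix with $O(T^2\ln n)$ rows. By the Johnson–Lindenstrauss lemma, the required accuracy holds w.h.p.

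This needs only $T^{O(1)}$ products of $S$ with a vector. We apply $S$ through the stored sparse matrices $R$. There are at most $mT$ active pairs and $N=O(m)$, so the time bound follows.

For $|r|\le1/2$ we have $e^{r-r^2}\le1+r$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore gives
$$\operatorname{tr}\exp(S+\eta R-\eta^2R^2)\le\operatorname{tr}Y+\eta\langle Y,R\rangle .$$
Let $\nu_a=\sqrt{Y_{aa}}$. Since $\langle\Omega,R\rangle\le0$,
$$\langle Y,R\rangle\le\nu^\top\bar R\nu/T\le\Delta\operatorname{tr}Y/T .$$
The trace thus grows by a factor of at most $1+1/T$ per round. So the final matrix satisfies $S\preceq(1+\ln N)I$.

Let $\Phi$ be the Gram matrix of the vectors $\sqrt{w(u)}\,\phi(u,j)$ and $\sqrt{w(v)}\,\psi(v)$. By (7),
$$2\eta\sum g\tau-2\eta^2\Delta\kappa\sum g^2\le\langle S,\Phi\rangle\le(1+\ln N)\,\kappa(L+1)\sum_zw(z).$$
Dividing by $2\eta$ gives $\sum g\tau\le\varepsilon^2\sum g^2+\Lambda^{O(1)}\sum_zw(z)$. The exponent does not depend on $c_1$, so the last term is at most $\varepsilon^2m$ when $c_1$ is large enough. □

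PROOF OF THEOREM 2. Use the test (3) with $X=\emptyset$. Fix an unreserved pair. Condition on the cover, the assignment to rounds, all earlier rounds and the current sketch. This determines $q$, $Q$ and $\tau$.

The conditional mean $\bar g$ of $g$ is $P-q$ if $q<\pi$, and $-\pi(1-P)$ otherwise. In both cases the conditional mean of $g^2$ is at most $P+Q\le2P+|P-Q|$. There are three possibilities.

- If $q<\pi$ or $\pi=1$, then $Q=q$ and $\bar g=P-Q$. Lemma 2 bounds $\bar g\tau$ from below.
- If $q\ge\pi$ and $2P\le\pi<1$, then $Q=\pi$ and $\bar g\le-(\pi-P)$. When $\pi>0$, inequality (4) gives $\tau\le\varepsilon-1/2\le-\varepsilon$. Hence $\bar g\tau\ge\varepsilon|P-Q|$. This also holds when $\pi=0$.
- Otherwise the pair is uncovered and $Q=\pi<2P$. Since $|\tau|\le\kappa$, we get $\bar g\tau\ge-2\kappa P\ge\varepsilon|P-Q|-3\kappa P$.

By Lemmas 3 and 4, w.h.p. the uncovered pairs have total probability at most $\varepsilon^2m/\kappa$. The failure events contribute $O(1)$ to all expectations, because $|g\tau|\le\kappa\le n$.

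Let $\bar e$ be the expected error on unreserved pairs. Summing over these pairs and applying Lemma 5,
$$\varepsilon\bar e-11\varepsilon^2m-n\le\varepsilon^2(2m+\bar e)+\varepsilon^2m+O(1).$$
Since $n\le\varepsilon^2m$, we get $\bar e=O(\varepsilon m)$.

Lemmas 4 and 5 give the construction time. A query needs $\pi(e)$ and $L+1$ inner products from the round of $e$, and so takes time $\Lambda^{O(\ell)}$. A pair with $Q\ge t$ lies in a rectangle of weight at least $t$. These rectangles have total area at most $m\Lambda^{O(\ell)}/t$, which gives the listing bound. □

## 6. FRIEND SUGGESTION

We measure a set of suggestions by the sum of $P$ over it. This is the expected number of its pairs that would link in an independent repetition of the process.

**Corollary 1.** *Fix any family of admissible suggestion sets, possibly depending on $G$, such as those with a prescribed number of non-friends per user. A set maximizing the sum of $Q$ has value within $\mathrm{err}(Q)$ of the best admissible set.*

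PROOF. Let $\mathcal S$ be the chosen set and $\mathcal S^*$ the best one. Since $Q(\mathcal S^*)\le Q(\mathcal S)$, the difference $P(\mathcal S^*)-P(\mathcal S)$ is at most the sum of $|P-Q|$ over $\mathcal S\triangle\mathcal S^*$. □

Following [8], call a pair *good* if its users share an interest.

**Corollary 2.** *Let users have arbitrary sets of at most $k$ interests. Let good pairs be joined with a known probability $p$, and other pairs never. If $d\ge Ck^2/\varepsilon^6$, the good pairs can be identified in polynomial time, with an expected number of false positives and false negatives that is $O(\varepsilon)$ times the number of good pairs.*

PROOF. Apply Theorem 1(b) with $p_-=p_+=p$, and report the pairs with $Q\ge p/2$. Each mistake contributes at least $p/2$ to the error, and there are $m/p$ good pairs. □

No score based on common friends has this guarantee, whichever algorithm clusters the ego-nets. With one community and constant $d$, there are $\binom n2$ good pairs, but only $O(n)$ are expected to have a common friend.

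### 6.1 The dependence on k

We use the following result of Sohn and Wein [21, Theorem 2.8]. Give users independent uniform types from a fixed finite set. Join users of types $\sigma,\sigma'$ with probability $B(\sigma,\sigma')/n$, where $B$ is fixed, symmetric and entrywise positive, and all its rows have mean $\bar d$. Let $\lambda_2$ be the second largest eigenvalue modulus of $B$, after scaling its row sums to one. If $\bar d\lambda_2^2<1$, then for some $\delta>0$ every polynomial of degree at most $n^\delta$ in the adjacency matrix estimates $B(\sigma_1,\sigma_2)$ with mean squared error at least $1-o(1)$ times its variance.

**Proposition 1.** *For each fixed $k\ge2$ there is a random flat $(k+1)$-affiliation network with the following properties. Its expected average degree tends to $k^2$. The probability $P(1,2)$ takes two values, of ratio two, each with probability at least $1/4$. For some $\delta>0$, no polynomial of degree at most $n^\delta$ estimates $P(1,2)$ with mean squared error below $1-o(1)$ times its variance.*

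PROOF. Let the types be $\{1,\dots,k\}^k$. A user of type $\sigma$ has the $k$ interests $(j,\sigma_j)$, each of weight $2b/n$, and a universal interest of weight $b/n$. Use form (2). Two users share a non-universal interest with probability $1-(1-1/k)^k\in[1-1/e,3/4]$.

Writing $\mathbf J$ for all-ones matrices,
$$B=b\big(2\mathbf J-(\mathbf J_k-I)^{\otimes k}\big).$$
The eigenvalues of $(\mathbf J_k-I)/k$ are $1-1/k$, on constants, and $-1/k$. So on vectors orthogonal to constants, the eigenvalues of $B/k^k$ have modulus at most $b/k$. The row mean $\bar d$ exceeds $b$, and hence $\lambda_2<1/k$. Choose $b$ so that $\bar d=k^2$, and apply the cited result. □

On the same family, Theorem 1(b) gives any fixed relative accuracy at degree $O(k^2)$. Thus the worst-case upper bound matches, up to a constant, the Kesten–Stigum threshold of these random instances.

**Limitations.** Proposition 1 concerns low-degree polynomials. It is evidence of hardness for general efficient algorithms, not a proof of it. Our error bounds are totals over the network, so they do not guarantee the quality of a short list for an individual user. We assume independent edges. The constant $c_0$ and the powers of $1/\varepsilon$ are not optimized, and we make no claim about practical running time.

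## 7. CONCLUSIONS AND FUTURE WORKS

In affiliation networks, a bound on the number of interests per user is enough to learn the edge probabilities from a sparse graph, even when the communities cannot be identified. At somewhat higher degree, multi-hop ego-nets make the computation almost linear.

Three questions remain. Can near-linear time be reached at degree $\tilde O(k^2)$? Can the guarantee be made to hold for each user separately? And does it survive when edges are dependent, for example through triadic closure?
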